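# Exponential Worst-Case Errors for Derivative-Based Interaction Screening beyond the Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Interaction screening deletes the pairs of inputs whose crossed derivative is small, and replaces a numerical model by a function in which these pairs do not interact. An inequality of Roustant, Fruth, Iooss and Kuhnt bounds the variance of the resulting error. We show that no such guarantee, with constants polynomial in the dimension, holds for any higher moment. For independent inputs with uniformly bounded densities and any $p>2$, we construct smooth models whose crossed derivatives on $n$ disjoint pairs are at most 1 everywhere. Yet their $L^p$ distance to every function without these interactions is exponential in $n$. For uniform inputs the worst-case distance is $\exp(\Theta(n(1-2/p)^2))$, up to polynomial factors. For a general set of deleted pairs, uniform inputs and fixed $p>2$, its logarithm is governed by the induced matching number, up to polylogarithmic terms and factors in the dimension. When crossed finite differences on $n$ disjoint pairs are bounded instead of derivatives, the worst-case uniform error lies between $3^n/12$ and $3^n/2$.

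*Keywords:* Sensitivity analysis, Crossed DGSM, Superset importance, FANOVA graph, Best approximation, Lower bounds

## 1. Introduction

A costly computer model is often simplified before it is used in a risk study. Inputs with little influence are removed first, and then pairs of inputs that hardly interact are separated. The pairs that remain form the FANOVA graph, whose cliques give the structure of a surrogate model [20]. The selection can be based on the superset importance of each pair [7, 12, 19]. It can also be based on derivatives: Roustant, Fruth, Iooss and Kuhnt [23] bounded this importance by the mean squared crossed derivative, called the crossed DGSM, extending the first-order inequalities of [18, 25].

Later work has provided optimal Poincaré constants on intervals [22], lower bounds on the indices [24], and weighted inequalities [10, 17]. These results measure the error by its variance. In a problem such as the flood model of [23], however, large errors of small probability also matter.

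There are reasons to expect that derivatives control such errors. A Poincaré inequality implies exponential tails for Lipschitz functions [9]. At second order, concentration inequalities are known for a function with bounded second derivatives or differences [1], in particular for the remainder after its main effects [8]. That remainder corresponds to deleting *all* pairs.

In this paper we show that the situation changes when only some pairs are deleted. For independent inputs with uniformly bounded densities, deleting $n$ disjoint pairs can cause an error exponential in $n$, in every $L^p$ with $p>2$. This happens even if the crossed derivatives are bounded at every point and the surrogate is chosen optimally. For uniform inputs we determine the order of the exponent, uniformly in $p$.

The closest results that we know concern linear operators. The $L^p$ norms of Hoeffding projections can grow exponentially with their order [4, 16]. For the Riesz projection on the polydisc, $p=2$ is the threshold for dimension-free bounds from $L^\infty$ to $L^p$ [15]. A large norm does not exclude that another surrogate, depending nonlinearly on the model, is accurate. Our lower bounds exclude all surrogates with the prescribed structure, and we are not aware of an earlier result of this kind for crossed derivatives. The construction exploits the competition between $\ell^2$ and $\ell^p$ norms that is familiar from Rosenthal's inequality [21].

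Section 2 defines the screening error. Section 3 contains the main theorem and its consequence for tail probabilities. The two estimates that give the exponents are proved in Section 4. Section 5 treats general graphs, block-additive structures and finite differences, and Section 6 concludes.

## 2. Sensitivity measures and screening error

### 2.1. Superset importance and crossed DGSM

Throughout, $X_1,\dots,X_d$ are independent real random variables with joint law $\mu=\mu_1\otimes\cdots\otimes\mu_d$, and $\|\cdot\|_p$ is the norm of $L^p(\mu)$. By a *model* we mean a bounded smooth function $g:\mathbb R^d\to\mathbb R$.

Let $E_i$ denote integration in $x_i$ against $\mu_i$, and put $Q_i=I-E_i$. These are commuting orthogonal projections of $L^2(\mu)$. On every $L^p$, their norms are at most 1 and 2 respectively. Write $E_J$ and $Q_J$ for their products over $i\in J$. The Sobol–Hoeffding terms of $g$ are $g_J=Q_JE_{J^c}g$. The superset importance and the crossed DGSM of a pair are

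$$
D^{\rm super}_{i,j}(g)=\sum_{J\supseteq\{i,j\}}\|g_J\|_2^2=\|Q_iQ_jg\|_2^2,
\qquad
\nu_{i,j}=\|\partial_i\partial_jg\|_2^2 .
$$

Theorem 1 of [23] states that $D^{\rm super}_{i,j}\le C(\mu_i)C(\mu_j)\nu_{i,j}$, where $C(\mu_i)$ is a Poincaré constant of $\mu_i$ and the first and crossed derivatives are square integrable.

### 2.2. Deleted pairs

Let $H$ be a nonempty set of pairs, called *deleted*. We regard it as a graph on $\{1,\dots,d\}$; its complement is the retained FANOVA graph. The admissible surrogates are

$$
\mathcal N_H=\{h\in L^2(\mu):\ Q_iQ_jh=0\ \text{ for all }\{i,j\}\in H\}.
$$

Equivalently, $h$ is a sum of functions, each depending only on a clique of the retained graph.

**Definition 1.** A model $g$ is *$H$-screened* if $|\partial_i\partial_jg(x)|\le1$ for all $x\in\mathbb R^d$ and all $\{i,j\}\in H$. The worst-case screening error is

$$
K_p(H)=\sup_{g\ H\text{-screened}}\ \inf_{h\in\mathcal N_H}\|g-h\|_p .
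$$

A pointwise bound is the strongest form of smallness. A lower bound on $K_p(H)$ therefore also applies to crossed DGSMs built from any other moment of the crossed derivative.

### 2.3. Elementary bounds

Let $\sigma_p=\max_i\|X_i-X_i'\|_p$, where $X_i'$ is an independent copy of $X_i$. The function $Q_iQ_jg$ is an average of the crossed differences

$$
g(x)-g(x_i',x_{-i})-g(x_j',x_{-j})+g(x_i',x_j',x_{-i,j}). \tag{1}
$$

For an $H$-screened model and $\{i,j\}\in H$, this difference is at most $|x_i-x_i'|\,|x_j-x_j'|$ in absolute value. Hence

$$
\|Q_iQ_jg\|_p\le\sigma_p^2. \tag{2}
$$

The orthogonal projection onto $\mathcal N_H$ removes the terms $g_J$ for which $J$ contains a deleted pair. Its squared error is thus at most $\sum_{\{i,j\}\in H}D^{\rm super}_{i,j}$. By [23], or by (2),

$$
K_p(H)\le K_2(H)\le C\sqrt{|H|}\qquad(1\le p\le2), \tag{3}
$$

where $C$ can be taken to be $\max_iC(\mu_i)$ or $\sigma_2^2$.

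At first order, higher moments cause no difficulty. If $|\partial_ig|\le1$ for all $i\in J$, a telescoping sum gives $\|g-E_Jg\|_p\le\sigma_p|J|$ for every $p$.

## 3. A gap between crossed derivatives and higher moments

For $d\ge 2n$, let $H_n=\{\{1,2\},\{3,4\},\dots,\{2n-1,2n\}\}$.

**Theorem 1.** *Let $n\ge1$, $2<p\le\infty$ and $\theta=1-2/p$.*

*(i) Suppose that the inputs have densities bounded by $B$. There is an $H_n$-screened model $g$, depending only on $x_1,\dots,x_{2n}$, such that*

$$
\|g-h\|_p\ \ge\ \frac{\exp(n\theta^2/175)}{12000\,B^2n^3}\qquad\text{for every }h\in\mathcal N_{H_n}.
$$

*(ii) If $\sigma_p<\infty$, then $K_p(H_n)\le\sigma_p^2\,n\exp(1700\,n\theta^2)$.*

*Proof.* We use Propositions 1 and 2, which are proved in Section 4.

(i) Give $\{-1,1\}^{2n}$ its uniform measure, and let $A_k$ denote averaging over the two coordinates $z_{2k-1},z_{2k}$. Proposition 1 provides a function $F$ such that $|A_kF|\le1$ for all $k$, and

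$$
\|F-u\|_p\ge\frac{e^{n\theta^2/175}}{56n}\qquad\text{whenever }A_1u=\dots=A_nu=0. \tag{4}
$$

Put $\chi(z)=z_1\cdots z_{2n}$, and let $G$ be the multilinear extension of $\chi F$ to $[-1,1]^{2n}$. At each vertex of this cube, $|\partial_{2k-1}\partial_{2k}G|=|A_kF|\le1$. The derivative is multilinear, so the bound holds on the whole cube.

Let $\eta=1/(4n)$. For $i\le2n$, choose $a_i<b_i$ such that the half-lines $I_{i,-1}=(-\infty,a_i]$ and $I_{i,1}=[b_i,\infty)$ each have $\mu_i$-measure $(1-\eta)/2$. Then $b_i-a_i\ge\eta/B$. There is therefore a smooth $\psi_i:\mathbb R\to[-1,1]$, equal to $\pm1$ on $I_{i,\pm1}$, with $|\psi_i'|\le3B/\eta=12Bn$. The model

$$
g(x)=(12Bn)^{-2}\,G\big(\psi_1(x_1),\dots,\psi_{2n}(x_{2n})\big)
$$

is $H_n$-screened.

For $z\in\{-1,1\}^{2n}$, consider the box $\{x: x_i\in I_{i,z_i}\text{ for all }i\le2n\}$. These boxes are disjoint and have equal probabilities, with total at least $1-2n\eta=1/2$. On the box indexed by $z$, the model equals $(12Bn)^{-2}\chi(z)F(z)$.

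Let $h\in\mathcal N_{H_n}$, and let $\bar h(z)$ be its mean on that box. For each $k$, the function $h$ is the sum of a function not depending on $x_{2k-1}$ and a function not depending on $x_{2k}$. By independence, $\bar h$ has the same property in $z_{2k-1},z_{2k}$. Thus $A_k(\chi\bar h)=0$ for all $k$. Jensen's inequality on each box gives

$$
\|g-h\|_p\ge 2^{-1/p}\,\big\|(12Bn)^{-2}F-\chi\bar h\big\|_p .
$$

The claim follows from (4), since $\sqrt2\cdot144\cdot56<12000$.

(ii) Let $\Pi_k=I-Q_{2k-1}Q_{2k}$ and $h=\Pi_1\cdots\Pi_ng$. Then $h\in\mathcal N_{H_n}$ and

$$
g-h=\sum_{k=1}^n\Pi_1\cdots\Pi_{k-1}\,Q_{2k-1}Q_{2k}\,g. \tag{5}
$$

By Proposition 2, each $\Pi_k$ has norm at most $\exp(1700\,\theta^2)$ on $L^p$. Now apply (2). $\square$

**Remark 1.** For uniform inputs on $[0,1]$ we have $B=1$ and $\sigma_p\le1$. For a sequence $p_n>2$, the error $K_{p_n}(H_n)$ is then polynomially bounded in $n$ if and only if

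$$
p_n-2=O\big(\sqrt{(\log n)/n}\,\big).
$$

By (3) and Chebyshev's inequality, every $H_n$-screened model has a surrogate with $\mathbb P(|g-h|>y)\le C^2n/y^2$ for all $y>0$. The exponent 2 cannot be improved while keeping a polynomial prefactor.

**Corollary 1.** *Suppose that the inputs have densities bounded by $B$, and let $s>2$. There is $c_s>0$ such that, for all $n$ large enough in terms of $s$ and $B$, some $H_n$-screened model $g$ has the following property. For every $h\in\mathcal N_{H_n}$ there is $y\ge e^{c_sn}$ with*

$$
\mathbb P(|g-h|>y)\ge y^{-s}.
$$

*Proof.* Take $p=(s+2)/2$, $c_s=(1-2/p)^2/200$ and $T=e^{c_sn}$. For large $n$, the model of Theorem 1(i) satisfies $\|g-h\|_p\ge2T$ for all $h\in\mathcal N_{H_n}$. If $\mathbb P(|g-h|>y)<y^{-s}$ for all $y\ge T$, then

$$
\|g-h\|_p^p\le T^p+\int_T^\infty p\,y^{p-1-s}\,dy=T^p+\frac p{s-p}\,T^{p-s}.
$$

This is smaller than $(2T)^p$ for large $n$, a contradiction. $\square$

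## 4. Computation of the exponents

### 4.1. The discrete example

Identify $\{-1,1\}^{2n}$ with $\Omega^n$, where $\Omega=\{-1,1\}^2$ has four points. In this subsection, norms and inner products refer to the uniform probability measure on $\Omega^n$. The operator $A_k$ averages over the $k$-th factor. Let

$$
\mathcal Z=\{u:\ A_1u=\dots=A_nu=0\}.
$$

**Proposition 1.** *For $n\ge1$, $2<p\le\infty$ and $\theta=1-2/p$, there is $F:\Omega^n\to\mathbb R$ such that*

$$
\max_k\|A_kF\|_\infty\le1,\qquad \inf_{u\in\mathcal Z}\|F-u\|_p\ge\frac{e^{n\theta^2/175}}{56n}.
$$

The idea is the following. Let $\rho$ be the Hamming distance on $\Omega^n$. The function $(-3)^{-\rho(a,\cdot)}$ belongs to $\mathcal Z$, and its $L^p$ mass lies closer to $a$ than its $L^2$ mass. We cut it between these two radii, and add as many randomly signed copies as the space can hold with little overlap. A function of $\mathcal Z$ that reproduces all the peaks must also carry their tails, and together these tails are large in $L^2$.

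*Proof.* For $s\ge2$, put $\tau_s=1/(1+3^{s-1})$, so that $\tau_2=1/4$ and $\tau_4=1/28$. Suppose first that $p\le4$, and set

$$
\delta=\tau_2-\tau_p,\qquad \varepsilon=e^{-n\delta^2/2}.
$$

We shall obtain the distance $\varepsilon^{-1/p}/(56n)$. If $\varepsilon>1/4$, then $\varepsilon^{-1/p}\le2$ and $F\equiv1$ suffices, because functions of $\mathcal Z$ have mean zero. So assume $\varepsilon\le1/4$.

*Step 1: the radius.* Let $r=\lfloor n(\tau_2+\tau_p)/2\rfloor$. For $s\in\{2,p\}$, let $N_s$ be binomial with parameters $n$ and $\tau_s$. Hoeffding's inequality [11] bounds the probability of a one-sided deviation of at least $nt$ by $e^{-2nt^2}$. Hence

$$
\mathbb P(N_2\le r)\le\varepsilon,\qquad \mathbb P(N_p>r)\le\varepsilon. \tag{6}
$$

Since $r\le n/4$, we have $r+1\le n-r$. Therefore

$$
\mathbb P(N_p=r)=\frac{r+1}{n-r}\,3^{p-1}\,\mathbb P(N_p=r+1)\le27\varepsilon. \tag{7}
$$

*Step 2: the peaks.* For $a\in\Omega^n$, define

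$$
f_a(z)=3^r(-3)^{-\rho(a,z)}\,\mathbf 1\{\rho(a,z)\le r\}.
$$

Let $j$ be the distance between $a$ and $z$ when the $k$-th factor is ignored. As that factor of $z$ varies, $\rho(a,z)$ takes the value $j$ once and the value $j+1$ three times. The four values of $f_a$ cancel if $j<r$ and vanish if $j>r$. Thus

$$
|A_kf_a(z)|=\tfrac14\,\mathbf 1\{\rho(a_{-k},z_{-k})=r\}. \tag{8}
$$

Put $V=\binom nr3^r\le4^n$, $M=\lceil4^n/V\rceil$ and $\lambda=M/4^n$. Then $1/V\le\lambda\le2/V$. Draw centres $a_1,\dots,a_M$ independently and uniformly from $\Omega^n$.

For fixed $k$ and $z_{-k}$, at most $4V$ points $a$ satisfy the condition in (8). The number $Y$ of centres that satisfy it is therefore binomial with mean at most 8. Consequently

$$
\mathbb P(Y>16n)\le e^{-16n}\,\mathbb Ee^Y\le e^{8(e-1)-16n}\le e^{14-16n}.
$$

There are $n4^{n-1}<e^{2n}$ choices of $(k,z_{-k})$. By a union bound, we can fix centres for which all these counts are at most $16n$. For every choice of signs $\xi\in\{-1,1\}^M$, the function $F_\xi=\sum_m\xi_mf_{a_m}$ then satisfies

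$$
\|A_kF_\xi\|_\infty\le4n\qquad(1\le k\le n). \tag{9}
$$

*Step 3: a function orthogonal to $\mathcal Z$.* For $s\in\{2,p\}$, let

$$
\kappa_{s,a}(z)=\prod_{k=1}^n\big(\mathbf 1\{z\text{ and }a\text{ agree in factor }k\}-\tau_s\big)
=(1-\tau_s)^{n-\rho(a,z)}(-\tau_s)^{\rho(a,z)}.
$$

When the product is expanded, every term except $\mathbf 1\{z=a\}$ is constant in some factor. Hence $\langle\kappa_{s,a},u\rangle=4^{-n}u(a)$ for $u\in\mathcal Z$, whatever the value of $s$. It follows that

$$
\phi=\phi_p-\phi_2,\qquad\text{where}\quad \phi_s=\sum_m\xi_m\kappa_{s,a_m},
$$

is orthogonal to $\mathcal Z$.

Now take the signs independent and uniform. There are $\binom nj3^j$ points at distance $j$ from $a$, so

$$
\sum_zf_a(z)\kappa_{s,a}(z)=3^r\sum_{j\le r}\binom nj\tau_s^j(1-\tau_s)^{n-j}=3^r\,\mathbb P(N_s\le r).
$$

Terms involving two different signs have mean zero. By (6),

$$
\mathbb E_\xi\langle F_\xi,\phi\rangle=\lambda3^r\big(\mathbb P(N_p\le r)-\mathbb P(N_2\le r)\big)\ge\tfrac12\lambda3^r. \tag{10}
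$$

*Step 4: the norm of $\phi$.* Let $s'=s/(s-1)\le2$. For real numbers $c_m$,

$$
\mathbb E_\xi\Big|\sum_m\xi_mc_m\Big|^{s'}\le\Big(\sum_mc_m^2\Big)^{s'/2}\le\sum_m|c_m|^{s'}.
$$

The relation $\tau_s=3^{1-s}(1-\tau_s)$ gives $(1-\tau_s)^{s'}+3\tau_s^{s'}=(1-\tau_s)^{s'-1}$. Therefore

$$
\mathbb E_\xi\|\phi_s\|_{s'}^{s'}\le\lambda\sum_z|\kappa_{s,a}(z)|^{s'}=\lambda(1-\tau_s)^{n(s'-1)}.
$$

The same relation gives $V(1-\tau_s)^n=3^{rs}\,\mathbb P(N_s=r)$. Using Jensen's inequality and $1/\lambda\le V$, we obtain

$$
\mathbb E_\xi\|\phi_s\|_{s'}\le\lambda\big(V(1-\tau_s)^n\big)^{1/s}=\lambda3^r\,\mathbb P(N_s=r)^{1/s}.
$$

Since $\|\phi_2\|_{p'}\le\|\phi_2\|_2$, estimates (6) and (7) yield

$$
\mathbb E_\xi\|\phi\|_{p'}\le\lambda3^r\big((27\varepsilon)^{1/p}+\varepsilon^{1/2}\big)\le7\lambda3^r\varepsilon^{1/p}. \tag{11}
$$

*Step 5: conclusion.* Let $\Lambda=\max_\xi\inf_{u\in\mathcal Z}\|F_\xi-u\|_p$. Orthogonality and Hölder's inequality give $\langle F_\xi,\phi\rangle\le\Lambda\|\phi\|_{p'}$ for every $\xi$. Taking expectations and using (10) and (11), we get $\Lambda\ge\varepsilon^{-1/p}/14$. By (9), the function $F=F_\xi/(4n)$, for a maximizing $\xi$, has the announced properties.

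It remains to estimate $\varepsilon^{-1/p}=\exp(n\delta^2/(2p))$. The map $s\mapsto\tau_s$ is convex on $[2,4]$, so

$$
\delta\ge\frac{p-2}2\,(\tau_2-\tau_4)=\frac{3p\theta}{28},
\qquad
\frac{\delta^2}{2p}\ge\frac{9p\,\theta^2}{1568}\ge\frac{\theta^2}{175}.
$$

For $p>4$, use the function constructed for $p=4$ and the inequality $\|\cdot\|_p\ge\|\cdot\|_4$. Its exponent is at least $9n/1568\ge n/175\ge n\theta^2/175$. $\square$

### 4.2. The cost of deleting one pair

Interpolation between $L^2$ and $L^\infty$ bounds the norm of $I-Q_iQ_j$ by $3^\theta$. To match Proposition 1 we need a bound that is quadratic in $\theta$. We combine uniform convexity with the analytic commutator argument of Iwaniec and Sbordone [13].

**Proposition 2.** *Let $i\ne j$, $2<p\le\infty$ and $\theta=1-2/p$. The norm of $\Pi=I-Q_iQ_j$ on $L^p(\mu)$ is at most $\min\{3,\exp(1700\,\theta^2)\}$.*

*Proof.* Since $\Pi=E_i+E_j-E_iE_j$, its norm is at most 3. This settles the case $\theta^2>1/1536$, so assume $\theta^2\le1/1536$. In particular $p\le4$.

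By self-adjointness it suffices to bound $\Pi$ on $L^q$, where $q=p'\in[4/3,2)$. By density we may consider a bounded function $f$. Write $Q=Q_iQ_j$, $h=\Pi f$ and $v=Qf$. We may assume that $\|h\|_q=1$ and $v\ne0$. Put $w=v/\|v\|_q$ and $h^*=\operatorname{sgn}(h)|h|^{q-1}$.

For complex $\zeta$ with $0<\operatorname{Re}\zeta<1$, define

$$
\Phi(\zeta)=\int\operatorname{sgn}(w)|w|^{q(1-\zeta)}\;Q\big(\operatorname{sgn}(h)|h|^{q\zeta}\big)\,d\mu .
$$

This function is analytic. The operator $Q$ has norm at most 4 on every $L^s$, so Hölder's inequality gives $|\Phi|\le4$. Cauchy's estimate then gives $|\Phi'|\le16$ on $[1/4,3/4]$.

We have $\Phi(1/q)=0$ because $Qh=0$, and $\Phi(1/p)=\langle w,h^*\rangle$ because $Qw=w$. As $1/q-1/p=\theta$, it follows that

$$
|\langle v,h^*\rangle|\le16\,\theta\,\|v\|_q. \tag{12}
$$

For $1<q\le2$, the uniform convexity inequality of [3] states that

$$
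\tfrac12\big(\|a+b\|_q^2+\|a-b\|_q^2\big)\ge\|a\|_q^2+(q-1)\|b\|_q^2 .
$$

It shows that $t\mapsto\|h+tv\|_q^2-(q-1)t^2\|v\|_q^2$ is convex. The derivative at 0 is $2\langle v,h^*\rangle$. Using (12) and $q-1\ge1/3$, we find

$$
\|f\|_q^2\ge1-32\theta\|v\|_q+\tfrac13\|v\|_q^2\ge1-768\,\theta^2 .
$$

Since $768\,\theta^2\le1/2$, the norm of $\Pi$ is at most $(1-768\,\theta^2)^{-1/2}\le\exp(768\,\theta^2)$. $\square$

## 5. Other graphs and finite differences

### 5.1. General FANOVA graphs

The *induced matching number* $n(H)$ is the largest number of disjoint deleted pairs such that no other deleted pair lies within their union. Up to powers of $\log d$, it determines the logarithm of the screening error.

**Theorem 2.** *Let $H$ be nonempty, $n=n(H)$, $2<p\le\infty$ and $\theta=1-2/p$. If the inputs have densities bounded by $B$ and $\sigma_p<\infty$, then*

$$
\frac{\exp(n\theta^2/175)}{12000\,B^2n^3}\ \le\ K_p(H)\ \le\ \sigma_p^2\,(2d)^{1+2n\log_2d}.
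$$

*Proof.* Relabel the inputs so that $H_n$ is an induced matching of $H$. The model of Theorem 1(i) depends only on the first $2n$ inputs. Its crossed derivatives therefore vanish on $H\setminus H_n$, and it is $H$-screened. Since $\mathcal N_H\subseteq\mathcal N_{H_n}$, the lower bound follows.

For the upper bound we use a halving argument, in the spirit of [6]. Call a set of inputs *free* if it contains no deleted pair, and let $m$ be the number of maximal free sets. It is known that $m\le d^{2n}$; see Appendix A.

We build a binary tree whose nodes are pairs $(P,R)$ of disjoint sets of inputs, starting from $(\emptyset,\emptyset)$. A node is a *bad leaf* if $P$ is not free. It is a *good leaf* if $P$ is free and every deleted pair meets $R$.

At any other node, choose a deleted pair disjoint from $R$. The family of maximal free sets containing $P$ is nonempty, and no member contains both inputs of this pair. One of the two inputs, say $u$, thus belongs to at most half of the members. In particular $u\notin P$. The children of the node are $(P\cup\{u\},R)$ and $(P,R\cup\{u\})$.

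Since $Q_u+E_u=I$, we have

$$
g=\sum_{\text{leaves }(P,R)}Q_PE_Rg .
$$

The terms at good leaves belong to $\mathcal N_H$, and we take their sum as the surrogate $h$.

Each addition to $P$ at least halves the number of maximal free sets containing $P$. Hence $|P|\le k:=\lfloor\log_2m\rfloor+1$ at every node. Distinct leaves have distinct sets $P$, so there are at most $d^k$ bad leaves. At a bad leaf, $P$ contains a deleted pair, and (2) gives $\|Q_PE_Rg\|_p\le2^{k-2}\sigma_p^2$. Thus $\|g-h\|_p\le\sigma_p^2(2d)^k$, and $k\le1+2n\log_2d$. $\square$

### 5.2. Block-additive structures

The block-additive structures sought in the examples of [23] behave well. Suppose that $H$ consists of all pairs joining different blocks of a partition of the inputs.

A set $J$ that is not contained in one block determines a deleted pair $i<j$: take $i=\min J$, and let $j$ be the first element of $J$ outside the block of $i$. If $h$ is the orthogonal projection of $g$ onto $\mathcal N_H$, grouping the terms $g_J$ according to this pair gives

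$$
g-h=\sum_{\{i,j\}\in H,\ i<j}Q_iQ_jE_{R_{ij}}g,
\qquad
R_{ij}=\{l:l<i\}\cup\{l:i<l<j,\ \{i,l\}\in H\}.
$$

By (2), $K_p(H)\le\sigma_p^2|H|$ for every $p$. The exponential loss therefore requires cliques that overlap.

### 5.3. Crossed finite differences

The Liu–Owen estimator of superset importance [19] is built from the differences (1), and Remark 4 of [23] notes their similarity to crossed derivatives. If these differences are bounded in place of the derivatives, we can find the uniform error up to a factor 6.

Let $L_n$ be the supremum of $\inf_{h\in\mathcal N_{H_n}}\|g-h\|_\infty$ over all models whose differences (1) are at most 1 in absolute value, for all arguments and all $\{i,j\}\in H_n$. For two variables, 3 is the least norm of a projection onto additive functions in the uniform norm [14]. The next result shows that nonlinear surrogates cannot avoid paying this factor for each pair.

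**Theorem 3.** *If the inputs have densities, then for every $n\ge1$,*

$$
\frac{3^n}{12}\le L_n\le\frac{3^n-1}2 .
$$

*Proof.* We have $|Q_{2k-1}Q_{2k}g|\le1$, and each $\Pi_k$ has norm at most 3. The upper bound follows from (5).

For the lower bound we first use inputs with finitely many levels. Let $\Gamma$ be the set of tables $\gamma:\{0,1\}^n\to\{0,1\}$, and let $\operatorname{sg}(\gamma)=(-1)^{\sum_w\gamma(w)}$. The levels of input $2k-1$ are the half-tables defined on $\{w:w_k=0\}$. Those of input $2k$ are the half-tables defined on $\{w:w_k=1\}$. Restricting a table $\gamma$ to these $2n$ halves gives an input vector $z(\gamma)$.

For an arbitrary input vector $z$, put

$$
e_k(z,\gamma)=2\cdot\mathbf 1\{z_{2k-1}=z(\gamma)_{2k-1}\}+2\cdot\mathbf 1\{z_{2k}=z(\gamma)_{2k}\}-1\in\{-1,1,3\}.
$$

Say that pair $k$ *matches* $\gamma$ if $e_k=3$. Two complementary halves determine a table, so each pair of $z$ matches exactly one $\gamma$. Define

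$$
G(z)=\sum_{\gamma\text{ matched by some pair of }z}\operatorname{sg}(\gamma)\prod_{k=1}^ne_k(z,\gamma).
$$

In particular, $G(z(\gamma))=\operatorname{sg}(\gamma)\,3^n$.

Fix all inputs outside pair $k$. Each table matched by one of the other pairs contributes a constant multiple of $e_k$, which is additive in $z_{2k-1}$ and $z_{2k}$. For any other table, the factors $e_l$ with $l\ne k$ are $\pm1$, and the table contributes only when pair $k$ matches it. So $G$ is an additive function of these two inputs plus a function bounded by 3. Its crossed differences in pair $k$ are therefore at most 12.

Now consider a function that uses only one input from each pair. The $n$ corresponding halves do not cover $\{0,1\}^n$: one entry of the table lies outside all of them. Flipping that entry changes $\operatorname{sg}(\gamma)$ and leaves the value of the function at $z(\gamma)$ unchanged. Hence every sum $\bar h$ of such functions satisfies $\sum_\gamma\operatorname{sg}(\gamma)\bar h(z(\gamma))=0$. It follows that

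$$
\max_z|G(z)-\bar h(z)|\ge\frac1{|\Gamma|}\sum_\gamma\operatorname{sg}(\gamma)(G-\bar h)(z(\gamma))=3^n. \tag{13}
$$

Finally, represent the levels $\ell$ of input $i$ by disjoint compact intervals of positive $\mu_i$-measure. Choose smooth functions $\psi_{i,\ell}\ge0$ with $\sum_\ell\psi_{i,\ell}=1$, each equal to 1 on its own interval. Put

$$
g(x)=\frac1{12}\sum_zG(z)\prod_{i=1}^{2n}\psi_{i,z_i}(x_i).
$$

The crossed differences of $g$ are averages of those of $G/12$, so they are at most 1. On the product of intervals indexed by $z$, the model equals $G(z)/12$.

The Sobol–Hoeffding terms of any $h\in\mathcal N_{H_n}$ use at most one input from each pair. The means of $h$ on these products of intervals thus form a function $\bar h$ of the type considered in (13). Hence $\|g-h\|_\infty\ge3^n/12$. $\square$

**Remark 2.** Ten deleted pairs already allow an error above 4900. However, this example uses $2^{2^{n-1}}$ levels per input, so on a bounded domain it gives no useful bound on derivatives. The example of Theorem 1 uses two levels per input.

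## 6. Conclusion

The inequality of [23] justifies interaction screening in mean square, for every FANOVA graph. We have shown that, among $L^p$ errors, this is the most that crossed derivatives can guarantee for all graphs with constants polynomial in the dimension. The obstruction holds for all independent inputs with uniformly bounded densities. In particular it is present for uniform and normal inputs, the targets of the input transformations proposed in [23].

The result is a worst-case statement. Our numerical constants are far from optimal, and the lower bound of Theorem 1 becomes large only for very many deleted pairs. The examples have large overlapping cliques, and Section 5.2 shows that block-additive structures are not affected.

We have not determined the exact exponential rate in Theorem 1, nor whether the factor $\log^2d$ in the exponent of Theorem 2 is needed. We also leave open the case $p<2$ when the crossed derivatives are only assumed to be small in $L^p$.

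## Appendix A. The number of maximal free sets

The following bound is classical [2, 5]. We recall a proof for completeness.

**Proposition 3.** *A graph on at most $d$ vertices, $d\ge2$, with induced matching number at most $n$ has at most $d^{2n}$ maximal independent sets.*

*Proof.* We use induction on $n$. For $n=0$ there is no edge, and there is one maximal independent set.

For $n\ge1$, insert the vertices one at a time. When $v$ is inserted, consider the maximal independent sets $J$ of the new graph. Those for which $J\setminus\{v\}$ is maximal in the old graph map injectively to old maximal sets.

For any other $J$, we have $v\in J$, and some old vertex $u\notin J$ can be added to $J\setminus\{v\}$. By maximality of $J$, the vertex $u$ is adjacent to $v$. Then $J\setminus\{v\}$ is a maximal independent set of the graph obtained by removing $u$, $v$ and all their neighbours. That graph has induced matching number at most $n-1$, since the edge $\{u,v\}$ extends any of its induced matchings.

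Each edge thus accounts for at most $d^{2n-2}$ additional sets, at a single insertion. The total is at most $1+\binom d2d^{2n-2}\le d^{2n}$. $\square$
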